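# Two row insertions per step: a short proof of the fast QR update for sections of band operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** To bound the pseudospectra of a band operator on $\ell^2(\mathbb Z)$ with bandwidth $d$, one triangularizes many sections of $n\ge d$ consecutive columns. Lindner and Schmidt showed that moving the section by one column costs only $\mathcal O(nd)$ operations, in place of $\mathcal O(nd^2)$. Their proof stores the unitary factor as a product of Givens rotations and reorders it in every step. We prove the bound for the triangular factors without storing or reordering any rotation. Once each section is extended to a square matrix, a step consists of inserting two rows into a banded triangular matrix. This takes $n+4d$ rotations and needs no rank assumption. We also give a direct proof of the Lindner–Schmidt reordering theorem, and use it to obtain the unitary factors within the same bound. All statements concern exact arithmetic.

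*Keywords:* band operator, pseudospectrum, QR factorization, Givens rotation.

## 1 Introduction, Notations, and Main Results

**Band operators and their sections.** Let $A=(a_{ij})_{i,j\in\mathbb Z}$ be a bounded operator on $\ell^2(\mathbb Z)$ with $a_{ij}=0$ for $|i-j|>d$, where $d\ge1$. Fix $\lambda\in\mathbb C$ and $n\ge d$, and put $m:=n+2d$. Columns $k+1,\dots,k+n$ of $A-\lambda I$ vanish outside rows $k+1-d,\dots,k+n+d$. These rows and columns form the *section*
$$A^k\in\mathbb C^{m\times n}.$$
A superscript $k$ is always an index. The range $n\ge d$ covers the setting of Lindner and Schmidt [9], where $n$ is a multiple of a block size $b\ge d$.

**Lower norms and pseudospectra.** The smallest singular values of these sections, and of those of the adjoint, give subsets and supersets of the pseudospectra of $A$ [5, 9]. They can be computed from factorizations
$$Q^kA^k=R^k,\qquad Q^k\text{ unitary},\quad R^k\in\mathbb C^{m\times n}\text{ upper triangular},\tag{1}$$
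by an inverse iteration that uses only $R^k$. Accordingly, the output of Algorithm 1 in [9] is the sequence $R^1,R^2,\dots$.

**Main results.** A matrix $X$ has *upper bandwidth at most $r$* if $X_{ij}=0$ for $j>i+r$. A *Givens rotation* acts on two rows by a matrix from $\mathrm{SU}(2)$. Arithmetic operations and square roots count as flops.

**Theorem 1.1** *Let $n\ge d\ge1$. Triangular factors $R^1,R^2,\dots$ as in (1), of upper bandwidth at most $2d$, can be computed successively by Givens rotations alone. The first costs $\mathcal O(nd^2)$ flops. Each further one takes at most $n+4d$ rotations and $\mathcal O(nd)$ flops. The sections may have any rank.*

These flop bounds are the main result of [9]. They are derived there from a reordering theorem for products of rotations [9, Theorem 3.2]. Our proof of Theorem 1.1 does not need that theorem. We prove it separately, in full generality, as Theorem 3.2 below. Proposition 4.1 then supplies the $Q^k$ as products of rotations, should they be wanted.

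**Existing results.** The QH-shift algorithm of [9] maintains a Hessenberg form of $A^k$ together with $2d-1$ sequences of rotations. A step shifts these sequences, reorders them, undoes and rebuilds one of them, and reduces the new column. The pattern of rotations changes during the first $2d$ steps. The reordering rests on the shift-through lemma [10] and its extension to long sequences.

Updating a triangular factor after adding a row or deleting a column is classical [7]. So is building it row by row while discarding the rotations [6]. Adding a *column* is harder. The usual methods either use the unitary factor or pass to the normal equations; see [2, Sections 2.2 and 3.3]. The latter can also be done in $\mathcal O(nd)$ flops here, but its standard form needs an invertible triangular factor and subtracts squared norms. The device of comparing two partitions with a common block appears in fast Toeplitz QR factorization [4].

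Our proof of Theorem 3.2 uses two familiar ideas: the factorization of a unitary Hessenberg matrix into rotations [8], and the removal of a bulge by a rotation from the other side. For these techniques see [1, 3]. Everything we use is proved below.

**What is new here?** We replace $A^k$ by a square section whose first $n$ columns are $A^k$. When the square section moves, the departing row has no entry in the remaining columns, and the arriving column has no entry in the old rows. New data therefore arrive only as a *row*. This removes the reason for keeping the unitary factor, and with it the reordering and the start-up phase. We have not seen this observation used for the present problem.

For the reordering theorem the simplification is smaller. Treating one sequence of rotations as a single Hessenberg matrix replaces the shift-through lemma, its longer versions, and the bookkeeping for sequences of unequal length.

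**Contents of the paper.** Section 2 introduces the square sections. Section 3 proves Theorem 1.1 and, independently, the reordering theorem. Section 4 deals with the unitary factors.

## 2 From rectangular to square sections

Put $b_{ij}:=(A-\lambda I)_{i-d,\,j}$, so that $b_{ij}=0$ unless $0\le i-j\le 2d$. Define
$$S^k:=(b_{k+i,\,k+j})_{i,j=1}^m .$$
This matrix is lower triangular, and its first $n$ columns are $A^k$. For $n=3$ and $d=1$, with the added entries marked $+$,
$$S^k=\left(\begin{array}{ccc|cc}
\times&&&&\\
\times&\times&&&\\
\times&\times&\times&&\\
&\times&\times&+&\\
&&\times&+&+
\end{array}\right).$$
The added entries belong to later sections. If only finitely many sections are given, take all columns beyond them to be zero.

Consecutive square sections share an $(m-1)\times(m-1)$ block $C$. Since both are lower triangular,
$$S^k=\begin{pmatrix}*&0\\ *&C\end{pmatrix},\qquad
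S^{k+1}=\begin{pmatrix}C\;\;\;0\\ y\end{pmatrix},\tag{2}$$
where the last row $y$ of $S^{k+1}$ is supported in $\{n,\dots,m\}$.

For matrices with the same number of columns, write
$$X\sim Y\quad:\Longleftrightarrow\quad \|Xz\|=\|Yz\|\ \text{ for all vectors }z.$$
Rotating or permuting rows, and adding or removing zero rows, all give an equivalent matrix. Moreover, $X\sim Y$ remains true if on both sides we delete the same columns, append a zero column, or append the same row.

Suppose that $T^k\sim S^k$ with $T^k\in\mathbb C^{m\times m}$ upper triangular, and let $R^k$ consist of its first $n$ columns. Then $R^k\sim A^k$. So $A^kz\mapsto R^kz$ is a well-defined isometry between subspaces of $\mathbb C^m$, and any unitary extension $Q^k$ of it satisfies (1). It remains to compute such matrices $T^k$ with upper bandwidth at most $2d$.

## 3 The Algorithm

**Preliminaries.** For $(\alpha,\beta)\ne(0,0)$ and $r:=(|\alpha|^2+|\beta|^2)^{1/2}$, we have
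$$\frac1r\begin{pmatrix}\bar\alpha&\bar\beta\\-\beta&\alpha\end{pmatrix}\begin{pmatrix}\alpha\\ \beta\end{pmatrix}=\begin{pmatrix}r\\0\end{pmatrix}.$$
For $(\alpha,\beta)=(0,0)$ we use the identity. Thus a rotation can always annihilate the second of two entries.

Put $K_j:=\{j,\dots,j+2d\}$. Let $\mathcal T$ be the set of $m\times m$ matrices whose $j$th row is supported in $K_j$ for every $j$. These are the upper triangular matrices of upper bandwidth at most $2d$, and we store only their bands.

**Lemma 3.1 (row insertion)** *Let $1\le p\le q\le m$, let $T\in\mathcal T$, and let $v$ be a row supported in $K_p$. Suppose that $T$ and $v$ vanish beyond column $q$. Then $q-p+1$ rotations, of $\mathcal O(d)$ flops each, produce a matrix $T'\in\mathcal T$ that vanishes beyond column $q$ and satisfies $T'\sim\binom Tv$.*

**Proof.** For $j=p,\dots,q$, rotate row $j$ of $T$ with $v$ so as to annihilate $v_j$. By induction, both rows are supported in $K_j$ before this rotation, so it costs $\mathcal O(d)$ flops. Afterwards row $j$ is still supported in $K_j$, and $v$ is supported in $K_j\setminus\{j\}\subset K_{j+1}$. Zero columns stay zero, so at the end $v=0$. ∎

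**Proof of Theorem 1.1.** We construct $T^k\in\mathcal T$ with $T^k\sim S^k$.

**Step 1:** Start from the zero matrix and insert the rows of $S^1$ from top to bottom. For row $i$, Lemma 3.1 applies with $p=\max(1,i-2d)$ and $q=i$. We obtain $T^1$ after at most $m(2d+1)$ rotations. Since $m\le3n$, this is $\mathcal O(nd^2)$ flops.

**Step $k+1$:** Split off the first row and column of $T^k$:
$$T^k=\begin{pmatrix}*&x\\0&U\end{pmatrix}.\tag{3}$$
Deleting the first column in $S^k\sim T^k$ gives $C\sim\binom Ux$, by (2). Appending a zero column and then the row $y$ gives, again by (2),
$$S^{k+1}\ \sim\ \begin{pmatrix}U\oplus0\\ (x,0)\\ y\end{pmatrix}.$$
Here $U\oplus0\in\mathcal T$ is $U$ bordered by a zero last row and column. The row $(x,0)$ is supported in $K_1$, and $y$ in $K_n$.

Insert $(x,0)$ into $U\oplus 0$ with $(p,q)=(1,m-1)$, and then insert $y$ with $(p,q)=(n,m)$. The result is $T^{k+1}$. We have used $(m-1)+(2d+1)=n+4d$ rotations, hence $\mathcal O(nd)$ flops. ∎

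> **Algorithm 1: Two row insertions per step**
>
> 1. Set $T:=0$ and insert the rows of $S^1$. Output the first $n$ columns of $T$ as $R^1$.
> 2. For $k=1,2,\dots$:
>    - split $T$ as in (3) and set $T:=U\oplus0$;
>    - insert $(x,0)$, and then the last row of $S^{k+1}$;
>    - output the first $n$ columns of $T$ as $R^{k+1}$.

**Reordering rotations.** As in [9], the symbol $G_i$ stands for some rotation of coordinates $i$ and $i+1$. Its entries may differ from one occurrence to the next. A product $G_jG_{j-1}\cdots G_i$ is called a *descending sequence*.

**Theorem 3.2 (Lindner–Schmidt)** *Let $l,s\ge1$, and consider rotations of $\mathbb C^M$ with $M\ge l+s$. Every product of $s$ descending sequences*
$$Q=(G_l\cdots G_1)(G_{l+1}\cdots G_1)\cdots(G_{l+s-1}\cdots G_1)$$
*is also a product of $s$ descending sequences of the form*
$$Q=(G_{l+s-1}\cdots G_1)\,(G_{l+1}\cdots G_2)(G_{l+2}\cdots G_2)\cdots(G_{l+s-1}\cdots G_2).$$

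**Proof.** Only the first $p:=l+s$ coordinates are involved, so we may take $M=p$. Let $\mathcal H$ be the set of matrices in $\mathrm{SU}(p)$ of upper bandwidth at most $1$.

*(a) $\mathcal H$ is the set of all products $G_{p-1}\cdots G_1$.*

For $i<p$, row $i$ of such a product is row $i$ of $G_i\cdots G_1$, so it vanishes beyond column $i+1$. Conversely, the first row of $H\in\mathcal H$ is a unit vector supported in $\{1,2\}$, so it is the first row of some $G_1$. The unitary matrix $HG_1^*$ then has first row $e_1^T$, and therefore equals $1\oplus\tilde H$. Here $\tilde H\in\mathrm{SU}(p-1)$ again has upper bandwidth at most $1$. Induction, ending at $\mathrm{SU}(1)=\{1\}$, proves (a).

*(b) If $H\in\mathcal H$ and $i\le p-2$, then any product $G_iH$ can be written as $H'G_{i+1}$ with $H'\in\mathcal H$.*

The only possible nonzero entry of $G_iH$ above the superdiagonal is at position $(i,i+2)$. Annihilate it by rotating columns $i+1$ and $i+2$. These columns vanish above row $i$, so the result $H'=G_iHG_{i+1}^*$ lies in $\mathcal H$.

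Now regard the last sequence of $Q$ as one matrix in $\mathcal H$. All other rotations in $Q$ have index at most $p-2$. By (b) they pass, one at a time, to the right of this matrix, keeping their order while each index rises by one. By (a), the matrix that remains on the left is a product $G_{p-1}\cdots G_1$. This is the asserted form. ∎

**Remark 3.3** If $H$ is stored as $G_{p-1}\cdots G_1$, each passage costs $\mathcal O(1)$ flops. The incoming $G_i$ commutes with $G_{p-1},\dots,G_{i+2}$, and the outgoing $G_{i+1}$ commutes with $G_{i-1},\dots,G_1$. So it suffices to apply (a) and (b) to the $3\times3$ block of $G_{i+1}G_i$. This special case is the classical shift-through operation.

## 4 Application: keeping the unitary factor

Algorithm 1 discards its rotations. If $Q^k$ itself is wanted, Theorem 3.2 provides it. The following is a condensed variant of the recycling scheme of [9], arranged so that the pattern of rotations never changes. Write $D_j$ for any product $G_j\cdots G_1$, with $D_0:=I$.

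**Proposition 4.1** *Let $n\ge d\ge1$. Factorizations (1), with $Q^k$ stored as $D_nD_{n+1}\cdots D_{m-1}$ and with $R^k$ of upper bandwidth at most $2d$, can be computed in $\mathcal O(nd^2)$ flops for $k=1$ and in $\mathcal O(nd)$ flops for each further $k$.*

**Proof.** Upper bandwidths add under multiplication. So applying at most $2d$ descending sequences to a matrix of upper bandwidth $0$, such as $A^k$, gives upper bandwidth at most $2d$. This covers $R^k$ and all intermediate matrices below. None of them has more than $2d$ subdiagonals, so every row rotation costs $\mathcal O(d)$ flops.

For $k=1$, clear the subdiagonals $r=2d,\dots,1$ in turn, each from the top. Subdiagonal $r$ needs a sequence $G_{n+r-1}\cdots G_r$, which we pad with identities to form a $D_{n+r-1}$. The cost is $\mathcal O(nd^2)$ flops.

To pass from $k$ to $k+1$, let $E$ be the common $(m-1)\times(n-1)$ block in
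$$A^k=\begin{pmatrix}*&0\\ *&E\end{pmatrix},\qquad A^{k+1}=\begin{pmatrix}E&*\\0&*\end{pmatrix}.$$

1. By Theorem 3.2 with $l=n$ and $s=2d$, write $Q^k=D_{m-1}(1\oplus W)$, where $W=D_n\cdots D_{m-2}$ has size $m-1$. By Remark 3.3 this costs $\mathcal O(nd)$ flops.

2. Compute $D_{m-1}^*R^k=(1\oplus W)A^k$. This matrix is upper Hessenberg, because $D_{m-1}^*$ is upper Hessenberg and $R^k$ is upper triangular. Deleting its first row and column leaves the upper Hessenberg matrix $WE$. Triangularize $WE$ by a sequence $D_{n-1}$. This takes $\mathcal O(n)$ row rotations in all.

3. The first $n-1$ columns of $(D_{n-1}W\oplus1)A^{k+1}$ are now known and upper triangular. Compute the last column by applying the $\mathcal O(nd)$ stored rotations to one vector. Clear it below the diagonal, from the bottom up, by $G_nG_{n+1}\cdots G_{m-1}$. The other columns vanish in rows $n,\dots,m$ and are unaffected. The result is $R^{k+1}$.

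Since $G_j$ commutes with $D_i$ for $i\le j-2$, the new unitary factor is
$$Q^{k+1}=(G_n\cdots G_{m-1})\,D_{n-1}D_n\cdots D_{m-2}=(G_nD_{n-1})(G_{n+1}D_n)\cdots(G_{m-1}D_{m-2}).$$
This again has the form $D_nD_{n+1}\cdots D_{m-1}$. ∎
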